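# Viscosity approximation for quasinonexpansive mappings in Banach spaces: asymptotic centers and property (M)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoyama proved a strong convergence theorem for the viscosity approximation method with quasinonexpansive and contraction-like mappings in a Hilbert space. We show that, among uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm, his theorem holds exactly in those with Kalton's property (M). We also prove a theorem for every Banach space with a uniformly Gâteaux differentiable norm, including $L^p$ for $1<p<\infty$. It assumes an asymptotic center condition on the quasinonexpansive mappings, and that the contraction-like mappings are pointwise relatively compact on the common fixed point set. Under these assumptions and the usual conditions on the coefficients, it describes the asymptotic behavior of the iterates and gives a necessary and sufficient condition for their strong convergence.

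*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 46B20.

*Key words and phrases.* Viscosity approximation method, quasinonexpansive mapping, asymptotic center, property (M), sunny nonexpansive retraction.

## 1. Introduction

This paper concerns the approximation of common fixed points of quasinonexpansive mappings in a Banach space $E$. Let $C$ be a nonempty closed convex subset of $E$, let $S_n$ and $f_n$ be self-mappings of $C$, and let $F$ be the common fixed point set of $\{S_n\}$. We consider the iteration

$$x_1\in C,\qquad x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n, \tag{1.1}$$

where

$$\alpha_n\in(0,1],\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty. \tag{1.2}$$

It goes back to Halpern [12] and Moudafi [19].

Extending [3], Aoyama [1, Theorem 3.1] proved that $x_n\to P_F(u)$ when $E$ is a Hilbert space and $P_F$ is the metric projection onto $F$. His assumptions are that $\{S_n\}$ is strongly quasinonexpansive type, its asymptotic fixed points belong to $F$, each $f_n$ is a $\theta$-contraction with respect to $F$, and $f_n(P_F(u))\to u$. Section 2 explains these terms.

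Several related results go beyond Hilbert spaces. Khatibzadeh and Mohebbi [14] treat strongly quasinonexpansive sequences in Hadamard spaces, with a constant $f_n$. In Banach spaces, Saejung [22] and Aoyama and Toyoda [4] treat strongly nonexpansive sequences, and Aoyama, Kimura, and Kohsaka [2] replace the distance by a Bregman-type functional. See also [8] for a particular scheme for quasinonexpansive mappings in uniformly convex spaces.

Mappings that are only quasinonexpansive with respect to the norm present two difficulties. The Hilbert space proof passes to a weak limit in an inner product, whereas the duality mapping is usually not weakly continuous. The standard substitute for nonexpansive mappings, convergence of the implicit curve $z_t=tu+(1-t)Tz_t$ [21], is also unavailable. It is not even clear that the sunny nonexpansive retraction $Q$ onto $F$, which should replace $P_F$, exists.

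Assuming that the norm of $E$ is uniformly Gâteaux differentiable, we obtain the following results.

- Suppose that $\{S_n\}$ satisfies an asymptotic center condition, called (A). Then $Q$ exists. If, in addition, the $f_n$ are $\theta$-contractions with respect to $F$ and $\{f_n(z)\}$ is relatively compact for each $z\in F$, then $\{x_n\}$ is asymptotic to the iteration with $Q$ in place of $S_n$. Its convergence is characterized by weighted means of $\{f_n\}$ (Theorem 3.1). No convergence of $\{f_n\}$ is assumed, so this adds to [1] even in a Hilbert space.
- If $E$ is reflexive and has Kalton's property (M) [13], then [1, Theorem 3.1] holds with $Q$ in place of $P_F$ and no further assumption (Theorem 3.2). This covers Hilbert spaces and $\ell^p$, $1<p<\infty$.
- If $E$ is uniformly convex, property (M) is also necessary for that extension (Theorem 4.1).

The main step is to show that the asymptotic radius of the iterates decays exponentially in the time variable $\sum_{i<n}\alpha_i$. We borrow this time variable from stochastic approximation [15], regular subsequences from Goebel [11] and Lim [16], and the selection of indices from Maingé [18]. Our comparison of two orbits resembles Bénilan's uniqueness argument for integral solutions [5].

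Section 2 contains definitions and lemmas, and Section 3 the main theorems. Section 4 proves the necessity of property (M) and a result on retracts. Section 5 treats generalized nonexpansive mappings.

## 2. Preliminaries

From now on, $E$ is a real Banach space with a *uniformly Gâteaux differentiable* norm. This means that, for each $v\in E$, the limit of $(\|x+tv\|-\|x\|)/t$ as $t\to0$ exists uniformly for $\|x\|=1$. The letter $C$ denotes a nonempty closed convex subset of $E$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

For $x\ne0$, let $j(x)$ be the unique norm-one functional with $\langle x,j(x)\rangle=\|x\|$, and put $j(0)=0$. The limit above equals $\langle v,j(x)\rangle$. The mapping $j$ is odd, is norm-to-weak* continuous on $E\setminus\{0\}$, and satisfies

$$\|x+v\|\ge\|x\|+\langle v,j(x)\rangle\qquad(x,v\in E). \tag{2.1}$$

A retraction $Q$ of $C$ onto a subset $F$ is sunny and nonexpansive if and only if

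$$\langle x-Qx,j(p-Qx)\rangle\le0\qquad(x\in C,\ p\in F); \tag{2.2}$$

see [6]. For a given $x$, at most one point of $F$ can play the role of $Qx$ in (2.2), as one sees by adding the inequalities for two such points. In a Hilbert space, $Q=P_F$.

A mapping $T\colon C\to C$ is *quasinonexpansive* if its fixed point set $\mathrm F(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\mathrm F(T)$. In that case $\mathrm F(T)$ is closed. For $\theta\in[0,1)$, a mapping $f\colon C\to C$ is a *$\theta$-contraction with respect to $F$* if $\|f(x)-f(p)\|\le\theta\|x-p\|$ for $x\in C$ and $p\in F$.

Let $\{S_n\}$ be quasinonexpansive self-mappings of $C$ with $F=\bigcap_n\mathrm F(S_n)\neq\emptyset$. As in [1], $\{S_n\}$ is *strongly quasinonexpansive type* if $S_nz_n-z_n\to0$ for every bounded sequence $\{z_n\}$ in $C$ such that $\|z_n-p\|-\|S_nz_n-p\|\to0$ for some $p\in F$. The set $\hat{\mathrm F}(\{S_n\})$ of *asymptotic fixed points* consists of the weak subsequential limits of sequences $\{z_n\}$ in $C$ with $S_nz_n-z_n\to0$.

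A point $z\in C$ is an *asymptotic center* of a bounded sequence $\{y_k\}$ if

$$\limsup_k\|y_k-z\|\le\limsup_k\|y_k-y\|\qquad(y\in C).$$

Such a point exists if $E$ is reflexive, and it is unique if $E$ is uniformly convex [9].

We say that $\{S_n\}$ satisfies the *condition (A)* if each $S_n$ is quasinonexpansive, $F\ne\emptyset$, and the following holds: whenever $n_1<n_2<\cdots$ and $\{z_k\}$ is a bounded sequence in $C$ with

$$\|z_k-p\|-\|S_{n_k}z_k-p\|\to0\quad\text{for some }p\in F, \tag{2.3}$$

some subsequence of $\{S_{n_k}z_k\}$ has an asymptotic center in $F$. This is a variant of the combination of strong quasinonexpansiveness and $\Delta$-demiclosedness used in [14].

The space $E$ has *property (M)* [13] if $\limsup_k\|a+e_k\|=\limsup_k\|b+e_k\|$ whenever $e_k\rightharpoonup0$ and $\|a\|=\|b\|$. It then follows that

$$\limsup_k\|a+e_k\|\le\limsup_k\|b+e_k\|\qquad(e_k\rightharpoonup0,\ \|a\|\le\|b\|), \tag{2.4}$$

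because $a$ is a convex combination of two vectors of norm $\|b\|$. The case $a=0$ of (2.4) is called the *nonstrict Opial property*. Hilbert spaces and $\ell^p$, $1<p<\infty$, have property (M). For $p\ne2$, the space $L^p[0,1]$ fails even the nonstrict Opial property [20].

We will use a standard consequence of uniform convexity.

**(U)** Let $\{a_k\}$ and $\{b_k\}$ be bounded sequences in a uniformly convex space with $\|b_k\|\le\|a_k\|$, and let $\{\beta_k\}$ lie in a compact subset of $(0,1)$. If $\|a_k\|-\|\beta_ka_k+(1-\beta_k)b_k\|\to0$, then $a_k-b_k\to0$.

**Lemma 2.1.** *Let $K\subset E$ be compact and $\varepsilon>0$.*

1. *For each $\rho>0$ there is $\lambda\in(0,1]$ such that $\|x-\lambda v\|\le\|x\|-\lambda\langle v,j(x)\rangle+\lambda\varepsilon$ whenever $\|x\|\ge\rho$ and $v\in K$.*
2. *For each $x\ne0$ there is $\delta>0$ such that $|\langle v,j(y)-j(x)\rangle|\le\varepsilon$ whenever $\|y-x\|\le\delta$ and $v\in K$.*

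*Proof.* If $K$ is finite, (1) holds for all small $\lambda$ by uniform Gâteaux differentiability and homogeneity, and (2) holds by the continuity of $j$. In general, apply this with $\varepsilon/3$ to a finite $\varepsilon/3$-net of $K$. ∎

The next lemma is essentially due to Goebel [11] and Lim [16].

**Lemma 2.2.** *Let $F\subset E$ be nonempty. Every bounded sequence in $E$ has a subsequence $\{y_k\}$ that is regular with respect to $F$, that is, $\inf_{p\in F}\limsup_k\|y_k-p\|$ does not change on passing to a further subsequence. For such a sequence,*

$$\liminf_k\|y_k-p'\|\ge\inf_{p\in F}\limsup_k\|y_k-p\|\qquad(p'\in F).$$

*Proof.* For an infinite set $A\subset\mathbb N$, let $\rho(A)$ denote the stated infimum for the subsequence indexed by $A$. Choose infinite sets $\mathbb N=A_1\supset A_2\supset\cdots$ such that $\rho(A_{i+1})\le\rho(B)+1/i$ for every infinite $B\subset A_i$. Take an infinite set $A$ with every $A\setminus A_i$ finite. For infinite $B\subset A$ and every $i$,

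$$\rho(B)\le\rho(A)\le\rho(A_{i+1})\le\rho(B)+1/i.$$

This proves regularity. For the last assertion, pass to a subsequence realizing the lower limit. ∎

**Lemma 2.3.** *Suppose that $\{S_n\}$ is strongly quasinonexpansive type and $\hat{\mathrm F}(\{S_n\})=F$. If $n_1<n_2<\cdots$ and a bounded sequence $\{z_k\}$ in $C$ satisfies (2.3), then all weak cluster points of $\{S_{n_k}z_k\}$ lie in $F$. Consequently, (A) holds if $E$ is reflexive and has the nonstrict Opial property.*

*Proof.* Apply the definitions to the sequence whose $n_k$-th term is $z_k$ and whose other terms equal $p$. This gives $S_{n_k}z_k-z_k\to0$ and the first assertion. Under the nonstrict Opial property, the limit of a weakly convergent subsequence is an asymptotic center of that subsequence. ∎

## 3. Main results

Given $\{\alpha_n\}$ and $\{f_n\}$, put

$$t_n=\sum_{i=1}^{n-1}\alpha_i,\qquad g_{m,n}(z)=\frac1{t_n-t_m}\sum_{i=m}^{n-1}\alpha_if_i(z)\quad(m<n).$$

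Call a sequence of pairs $(m_k,n_k)$ *admissible* if $m_k\to\infty$ and $\inf_k(t_{n_k}-t_{m_k})>0$. Let $\Lambda(z)$ be the set of all strong limits of $g_{m_k,n_k}(z)$ along admissible sequences. If $\{f_n(z)\}$ is relatively compact, all these means lie in a compact subset of $C$, by Mazur's theorem.

**Theorem 3.1.** *Let $E$ be a Banach space with a uniformly Gâteaux differentiable norm, $C$ a nonempty closed convex subset of $E$, and $\{S_n\}$ a sequence of self-mappings of $C$ satisfying (A). Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F=\bigcap_n\mathrm F(S_n)$.*

*Suppose further that (1.2) holds, $\theta\in[0,1)$, each $f_n\colon C\to C$ is a $\theta$-contraction with respect to $F$, and $\{f_n(z):n\in\mathbb N\}$ is relatively compact for every $z\in F$. Then the sequence defined by (1.1) has the following properties.*

1. *It is relatively compact, and its strong cluster points belong to $F$.*
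2. *If $x'_1\in C$ and $x'_{n+1}=\alpha_nf_n(x'_n)+(1-\alpha_n)Qx'_n$, then $x_n-x'_n\to0$.*
3. *For $w\in F$, we have $x_n\to w$ if and only if $Qv=w$ for every $v\in\Lambda(w)$.*

*In particular, if $u\in C$ and $f_n(Qu)\to u$, then $x_n\to Qu$.*

The second theorem has no compactness assumption. In a Hilbert space it is [1, Theorem 3.1].

**Theorem 3.2.** *Let $E$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm and property (M), and let $C$ be a nonempty closed convex subset of $E$. Let $\{S_n\}$ be a strongly quasinonexpansive type sequence of self-mappings of $C$ with $\hat{\mathrm F}(\{S_n\})=F=\bigcap_n\mathrm F(S_n)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F$.*

*If (1.2) holds, $\theta\in[0,1)$, each $f_n\colon C\to C$ is a $\theta$-contraction with respect to $F$, and $f_n(Qu)\to u$ for some $u\in C$, then the sequence defined by (1.1) converges strongly to $Qu$.*

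We begin with estimates common to both proofs. Set $c=1-\theta$. In both cases $\{f_n(p)\}$ is bounded for some $p\in F$, and

$$\|x_{n+1}-p\|\le(1-c\alpha_n)\|x_n-p\|+\alpha_n\|f_n(p)-p\|.$$

Hence $\{x_n\}$, $\{S_nx_n\}$ and $\{f_n(x_n)\}$ are bounded. Fix $L>0$ with $\|f_n(x_n)-S_nx_n\|\le L$ for all $n$, so that $\|x_{n+1}-S_nx_n\|\le L\alpha_n$. For $p\in F$, write

$$d_n(p)=\|x_n-p\|-\|S_nx_n-p\|\ge0,\qquad \Delta_n(p)=\frac{\|x_{n+1}-p\|-\|x_n-p\|}{\alpha_n}.$$

Then

$$\|x_{n+1}-p\|\le\|x_n-p\|-d_n(p)+L\alpha_n, \tag{3.1}$$

$$\|x_n-p\|\le\|x_m-p\|+L(t_n-t_m)\qquad(m\le n). \tag{3.2}$$

Applying $j(x_{n+1}-p)$ to $x_{n+1}-p$, we also obtain

$$\begin{aligned}\Delta_n(p)&\le\langle f_n(x_n)-p,j(x_{n+1}-p)\rangle-\|x_n-p\|\\&\le\langle f_n(p)-p,j(x_{n+1}-p)\rangle-c\|x_n-p\|.\end{aligned} \tag{3.3}$$

Two observations will be used repeatedly. Let $n_k\to\infty$ and $p\in F$.

**(O1)** If $\{\Delta_{n_k}(p)\}$ is bounded below, then $d_{n_k}(p)\to0$. This follows from (3.1).

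**(O2)** If (A) holds and $d_{n_k}(p)\to0$, then a subsequence of $\{x_{n_k+1}\}$ has an asymptotic center in $F$. This follows from $x_{n+1}-S_nx_n\to0$.

Finally, let $N(t)=\min\{n:t_n\ge t\}$ for $t\in\mathbb R$. Then $N(t_n)=n$, and $t_{N(t)}-t\to0$ as $t\to\infty$.

In the next three lemmas we assume all the hypotheses of Theorem 3.1. The existence of $Q$ is not used.

**Lemma 3.3.** *Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $F$.*

*Proof.* Let $\{x_{i_k}\}$ be a subsequence, and set $\nu_k(s)=N(t_{i_k}+s)$ for $s\in\mathbb R$. Thus $\nu_k(0)=i_k$ and $t_{\nu_k(s)}-t_{i_k}\to s$. By Lemma 2.2 and diagonalization, we may assume that $\{x_{\nu_k(q)}\}$ is regular with respect to $F$ for every rational $q$. Define

$$r(s)=\inf_{p\in F}\limsup_k\|x_{\nu_k(s)}-p\|.$$

We keep this function fixed when passing to further subsequences. By regularity,

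$$\liminf_k\|x_{\nu_k(q)}-p\|\ge r(q)\qquad(q\in\mathbb Q,\ p\in F). \tag{3.4}$$

The function $r$ is bounded and nonnegative, and $r(s)-Ls$ is nonincreasing by (3.2). We claim that

$$r'(s)\le-c\,r(s) \tag{3.5}$$

at every point of differentiability. If $r(s)=0$, then $s$ is a minimum point and $r'(s)=0$. So fix a point of differentiability with $r(s)>0$.

We first find a center at time $s$. Since $\alpha_n\to0$, there are positive integers $\ell_k\to\infty$ with $t_{\nu_k(s)+\ell_k}-t_{\nu_k(s)}\to0$. Fix $p_0\in F$. By (3.1), the sums of $d_n(p_0)$ over $\nu_k(s)\le n<\nu_k(s)+\ell_k$ are bounded. We can therefore choose $m_k$ with

$$\nu_k(s)<m_k\le\nu_k(s)+\ell_k,\qquad d_{m_k-1}(p_0)\to0.$$

By (O2), we may restrict $k$ to an infinite set along which $\{x_{m_k}\}$ has an asymptotic center $z\in F$. For each $p\in F$, (3.2) gives

$$\limsup_k\|x_{m_k}-z\|\le\limsup_k\|x_{m_k}-p\|\le\limsup_k\|x_{\nu_k(s)}-p\|.$$

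Consequently,

$$\limsup_k\|x_{m_k}-z\|\le r(s),\qquad t_{m_k}-t_{i_k}\to s. \tag{3.6}$$

We next estimate $r$ just after $s$. Given $\varepsilon>0$, take $\lambda$ from Lemma 2.1(1) with $\rho=r(s)/2$ and with $K$ the closure of $\{f_n(z)-z:n\in\mathbb N\}$. For a rational $q>s$, put

$$h=q-s,\qquad\omega=r(s)-r(q)+Lh.$$

Then $\omega\to0$ as $q\downarrow s$, and we take $q$ so close to $s$ that $\omega<r(s)/2$. Note that $\lambda$ does not depend on $q$.

We have $t_{\nu_k(q)}-t_{m_k}\to h$. Hence, by (3.2), (3.4) and (3.6), any indices $l_k\in[m_k,\nu_k(q)]$ satisfy

$$\liminf_k\|x_{l_k}-p\|\ge r(s)-\omega\quad(p\in F),\qquad\limsup_k\|x_{l_k}-z\|\le r(s)+Lh. \tag{3.7}$$

For large $k$, let $n_k$ maximize $\Delta_n(z)$ over $m_k\le n<\nu_k(q)$. The maximum is at least the mean with weights $\alpha_n$, so

$$\liminf_k\Delta_{n_k}(z)\ge\liminf_k\frac{\|x_{\nu_k(q)}-z\|-\|x_{m_k}-z\|}{t_{\nu_k(q)}-t_{m_k}}\ge\frac{r(q)-r(s)}h. \tag{3.8}$$

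Pass to a subsequence, depending on $q$, along which $f_{n_k}(z)\to v\in C$ and

$$\gamma=\lim_k\langle v-z,j(x_{n_k+1}-z)\rangle$$

exists. By (O1) and (O2), after one more extraction $\{x_{n_k+1}\}$ has an asymptotic center $z'\in F$. Since $z+\lambda(v-z)\in C$, (3.7) and the choice of $\lambda$ yield

$$\begin{aligned}r(s)-\omega&\le\limsup_k\|x_{n_k+1}-z'\|\\&\le\limsup_k\|x_{n_k+1}-z-\lambda(v-z)\|\\&\le r(s)+Lh-\lambda\gamma+\lambda\varepsilon.\end{aligned}$$

Thus $\gamma\le\varepsilon+(\omega+Lh)/\lambda$. Combining this with (3.3), (3.7) and (3.8), we get

$$\frac{r(q)-r(s)}h\le\varepsilon+\frac{\omega+Lh}{\lambda}-c\,(r(s)-\omega).$$

Letting $q\downarrow s$ and then $\varepsilon\downarrow0$ proves (3.5).

Lastly, Lebesgue's theorem for the monotone function $r(s)-Ls$ shows that $r$ is differentiable almost everywhere and

$$r(b)-r(a)\le\int_a^br'(s)\,ds\le-c\int_a^br(s)\,ds\qquad(a<b).$$

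Hence $r$ is nonincreasing, and $c|a|\,r(0)\le r(a)$ for every $a<0$. Since $r$ is bounded, $r(0)=0$. The regular subsequence $\{x_{i_k}\}$ selected at the outset is therefore Cauchy, and its limit lies in the closed set $F$. ∎

Let $\Omega$ be the set of strong cluster points of $\{x_n\}$. By Lemma 3.3, it is a nonempty compact subset of $F$, and $\operatorname{dist}(x_n,F)\to0$. From (3.2) we have

$$\|x_n-x_i\|\le2\operatorname{dist}(x_i,F)+L(t_n-t_i)\qquad(i\le n).$$

It follows that if $x_{n_k}\to a$ along a subsequence, $h>0$, and $m_k=N(t_{n_k}-h)$, then

$$t_{n_k}-t_{m_k}\to h,\qquad\limsup_k\max_{m_k\le i\le n_k}\|x_i-a\|\le Lh. \tag{3.9}$$

**Lemma 3.4.** *Let $a,b\in F$ be distinct and $\varepsilon>0$. There is $\delta>0$ such that*

$$\|x_n-p\|-\|x_m-p\|\le(t_n-t_m)\bigl(\langle g_{m,n}(a)-a,j(a-b)\rangle+\varepsilon\bigr)$$

*whenever $m<n$, $\|x_i-a\|\le\delta$ for $m\le i\le n$, $p\in F$, and $\|p-b\|\le\delta$.*

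*Proof.* For $m\le i<n$, the first inequality in (3.3) gives

$$\Delta_i(p)\le\langle f_i(a)-b,j(x_{i+1}-p)\rangle-\|a-b\|+4\delta.$$

Also, $\|(x_{i+1}-p)-(a-b)\|\le2\delta$. By Lemma 2.1(2), if $\delta$ is small enough, the right-hand side is at most

$$\langle f_i(a)-b,j(a-b)\rangle-\|a-b\|+\varepsilon=\langle f_i(a)-a,j(a-b)\rangle+\varepsilon.$$

Multiply by $\alpha_i$ and sum. ∎

**Lemma 3.5.** *Let $p\in F$, and let $a\ne p$ be a point of $\Omega$ farthest from $p$. For every $\varepsilon>0$ there is an admissible sequence $(m_k,n_k)$ such that*

$$\liminf_k\langle g_{m_k,n_k}(a)-a,j(a-p)\rangle\ge-\varepsilon.$$

*Proof.* Take $\delta$ from Lemma 3.4 with $b=p$. Choose a subsequence $x_{n_k}\to a$, and put $h=\delta/(2L)$ and $m_k=N(t_{n_k}-h)$. By (3.9), Lemma 3.4 applies for large $k$. Since $\limsup_n\|x_n-p\|=\|a-p\|$, we have

$$\liminf_k\bigl(\|x_{n_k}-p\|-\|x_{m_k}-p\|\bigr)\ge0,$$

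and the assertion follows. ∎

*Proof of Theorem 3.1.* We first construct $Q$. Fix $u\in C$, and consider (1.1) with $\alpha_n=1/n$, $x_1=u$ and $f_n\equiv u$. For this sequence, Lemma 3.5 gives

$$\langle u-a,j(a-p)\rangle\ge0 \tag{3.10}$$

whenever $p\in F$ and $a\in\Omega$ is farthest from $p$; the case $a=p$ is trivial. Choose $a,b\in\Omega$ realizing the diameter of $\Omega$. Adding (3.10) for $(a,b)$ and $(b,a)$ gives $-\|a-b\|\ge0$. So $\Omega$ has exactly one element, which we call $Qu$. Now (3.10) is (2.2). If $u\in F$, taking $p=u$ shows that $Qu=u$. Therefore $Q$ is a sunny nonexpansive retraction onto $F$.

We return to general $\{\alpha_n\}$ and $\{f_n\}$. Assertion (1) is Lemma 3.3.

To prove (2), note that the constant sequence $Q,Q,\dots$ satisfies (A). Indeed, if $\{z_k\}$ is bounded, then $\{Qz_k\}$ is a bounded sequence in $F$, and (A) for $\{S_n\}$ applies to it. Hence the preceding lemmas also hold for $\{x'_n\}$, and we may use a common constant $L$.

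Suppose that $D=\limsup_n\|x_n-x'_n\|>0$. Choose a subsequence with $x_{n_k}\to a\in F$, $x'_{n_k}\to b\in F$ and $\|a-b\|=D$. Put $\varepsilon=cD/3$. Choose $\delta$ so that Lemma 3.4 holds both for $\{x_n\}$ with $(a,b)$ and for $\{x'_n\}$ with $(b,a)$. Set $h=\delta/(2L)$ and $m_k=N(t_{n_k}-h)$. We may assume that $x_{m_k}\to a'\in F$, and then $\|a'-a\|\le\delta$ by (3.9).

Apply Lemma 3.4 to $\{x_n\}$ with $p=b$ and to $\{x'_n\}$ with $p=a'$. Since $\|g_{m,n}(a)-g_{m,n}(b)\|\le\theta D$, adding the two inequalities gives, for large $k$,

$$\|x_{n_k}-b\|-\|x_{m_k}-b\|+\|x'_{n_k}-a'\|-\|x'_{m_k}-a'\|\le(t_{n_k}-t_{m_k})(-cD+2\varepsilon).$$

The left-hand side equals $D-\|x'_{m_k}-x_{m_k}\|+o(1)$, so its lower limit is nonnegative. The right-hand side tends to $-hcD/3<0$. This contradiction proves (2).

To prove (3), suppose first that $x_n\to w$. Let $v\in\Lambda(w)$ and $p\in F\setminus\{w\}$. Apply Lemma 3.4 with $a=w$ and $b=p$ along an admissible sequence defining $v$. Dividing by $t_{n_k}-t_{m_k}$ and passing to the limit, we get

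$$0\le\langle v-w,j(w-p)\rangle+\varepsilon$$

for every $\varepsilon>0$. By the uniqueness following (2.2), $Qv=w$.

Conversely, suppose that $Qv=w$ for all $v\in\Lambda(w)$. Let $a\in\Omega$ be farthest from $w$, and assume that $a\ne w$. Apply Lemma 3.5 with $p=w$ and $0<\varepsilon<c\|a-w\|$. Passing to a subsequence, we have $g_{m_k,n_k}(w)\to v\in\Lambda(w)$. Then, by (2.2),

$$-\varepsilon\le\theta\|a-w\|+\langle v-w,j(a-w)\rangle-\|a-w\|\le-c\|a-w\|,$$

a contradiction. Hence $\Omega=\{w\}$ and $x_n\to w$.

Finally, $f_n(Qu)\to u$ implies $\Lambda(Qu)=\{u\}$, which gives the last assertion. ∎

*Proof of Theorem 3.2.* By Lemma 2.3, (A) holds, so $Q$ exists by Theorem 3.1. Put $w=Qu$, and suppose that $\limsup_n\|x_n-w\|>\rho>0$.

There are indices $n_1<n_2<\cdots$ such that

$$\|x_{n_k+1}-w\|\ge\rho,\qquad\liminf_k\Delta_{n_k}(w)\ge0.$$

Otherwise, there would be $\varepsilon>0$ and $n_0$ such that $\Delta_n(w)\le-\varepsilon$ whenever $n\ge n_0$ and $\|x_{n+1}-w\|\ge\rho$. Backward induction from any $n>n_0$ with $\|x_n-w\|\ge\rho$ would then give $\|x_{n_0}-w\|\ge\rho+\varepsilon(t_n-t_{n_0})$. This is impossible for large $n$.

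By (O1), Lemma 2.3 and reflexivity, we may assume that $x_{n_k+1}\rightharpoonup z\in F$ and that

$$\gamma=\lim_k\langle u-w,j(x_{n_k+1}-w)\rangle$$

exists. Since $f_n(w)\to u$, (3.2) and (3.3) give $\gamma\ge c\rho$.

Take $\lambda$ from Lemma 2.1(1) for $K=\{u-w\}$ and $\varepsilon=c\rho/2$. By (2.1) and (2.2),

$$\|z-w\|\le\|z-w-\lambda(u-w)\|.$$

Applying (2.4) to $e_k=x_{n_k+1}-z$, we obtain

$$\begin{aligned}\limsup_k\|x_{n_k+1}-w\|&\le\limsup_k\|x_{n_k+1}-w-\lambda(u-w)\|\\&\le\limsup_k\|x_{n_k+1}-w\|-\lambda\gamma+\lambda c\rho/2.\end{aligned}$$

Thus $\gamma\le c\rho/2$, a contradiction. ∎

The following consequence allows $\{f_n(w)\}$ to diverge at the limit point $w$. The hypothesis of [1] excludes this.

**Corollary 3.6.** *Let $E$, $C$, $\{S_n\}$, $F$ and $Q$ be as in Theorem 3.1. Suppose that $\{\alpha_n\}$ is nonincreasing and satisfies (1.2), and that $\{f_n\}$ is a sequence of $\theta$-contractions with respect to $F$ having period $l$. Then the sequence defined by (1.1) converges strongly to the unique fixed point of $Q\circ\bar f$, where $\bar f=(f_1+\dots+f_l)/l$.*

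*Proof.* The mapping $Q\circ\bar f$ is a contraction on the complete metric space $F$. Let $w$ be its fixed point. The sums of $\alpha_i$, $m\le i<n$, over any two residue classes modulo $l$ differ by at most $\alpha_m$. Hence $\Lambda(w)=\{\bar f(w)\}$, and Theorem 3.1(3) applies. ∎

## 4. Application to the geometry of Banach spaces

We now determine the uniformly convex spaces, with the smoothness assumed above, to which Aoyama's theorem extends unchanged.

**Theorem 4.1.** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. The conclusions of Theorem 3.2 hold in $E$ for all admissible choices of $C$, $\{S_n\}$, $\{\alpha_n\}$, $\{f_n\}$, $u$ and $x_1$ if and only if $E$ has property (M).*

*More precisely, suppose that (M) fails, and let $\{\alpha_n\}$ satisfy (1.2). Then, with $C=E$, there are*

- *a strongly quasinonexpansive type sequence $\{S_n\}$ for which $F=\hat{\mathrm F}(\{S_n\})$ is a segment and $Q$ exists,*
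- *$\theta\in[0,1)$, affine $\theta$-contractions $f_n$, and $u\in E$ with $f_n(Qu)=u$ for all $n$,*

*such that, for some $x_1$, the sequence (1.1) has no strongly convergent subsequence and converges weakly to a point other than $Qu$.*

*Proof.* Sufficiency follows from Theorem 3.2. Suppose that (M) fails. Then there are $e_k\rightharpoonup0$ and $a,b$ of equal norm with

$$\limsup_k\|a+e_k\|>\limsup_k\|b+e_k\|.$$

Let $X$ be a two-dimensional subspace containing $a$ and $b$. Passing to a subsequence, we may assume that

$$\tau(x)=\lim_k\|x+e_k\|$$

exists uniformly on bounded subsets of $X$ and that $\tau(a)>\tau(b)$. The function $\tau$ is 1-Lipschitz and is not the norm, so $\lim_k\|e_k\|>0$. Weak lower semicontinuity and the Kadec–Klee property then give $\tau(x)>\|x\|$ for all $x\in X$.

We first choose the data. The norm is $C^1$ on $X\setminus\{0\}$, so the circle $\{x\in X:\|x\|=\|a\|\}$ has a $C^1$ parametrization $\varphi$. It satisfies $\langle\varphi'(t),j(\varphi(t))\rangle=0$. The Lipschitz function $\tau\circ\varphi$ is not constant, and hence has a nonzero derivative at some $t$. Set $z=\varphi(t)$. A suitable small multiple $u$ of $\varphi'(t)$ satisfies

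$$\langle u,j(z)\rangle=0,\qquad\tau(z-u)<\tau(z).$$

Let $F=\{\lambda z:0\le\lambda\le1\}$, and define

$$Qx=\pi\bigl(\langle x,j(z)\rangle/\|z\|\bigr)z,$$

where $\pi$ is the metric projection of $\mathbb R$ onto $[0,1]$. This retraction satisfies (2.2), and $Qu=0$.

Put $B=\sup_k\|e_k\|$, and choose $\delta\in(0,1/2]$ with $3\delta B<\tau(z)-\tau(z-u)$. Uniformly for $\lambda\in[0,1]$, we have

$$\|\lambda z+e_k/2\|\to\tau(2\lambda z)/2>\|\lambda z\|.$$

By continuity in $\lambda$, there is $\kappa>0$ such that $\|\lambda z+e_k/2\|\ge\|\lambda z\|+\kappa$ for all $\lambda\in[0,1]$ and all large $k$. After discarding finitely many $e_k$, we therefore have $\inf_k\|e_k\|>0$ and, for all $k$ and $\lambda\in[0,1]$,

$$\|\lambda z+se_k\|\ge\|\lambda z+s'e_k\|+2\kappa(s-s')\qquad(s\ge s'\ge1/2), \tag{4.1}$$

$$\|\lambda z+e_{k+1}\|\le\|\lambda z+e_k\|+\kappa\delta, \tag{4.2}$$

$$\theta:=\frac{\sup_k\|z-u+(1+3\delta)e_k\|}{\inf_k\|z+e_k\|}<1. \tag{4.3}$$

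Here (4.1) follows from convexity in $s$.

We next construct the orbit. Start with $k_1=1$ and $s_1=1$, and define

$$(k_{n+1},\sigma_n)=\begin{cases}(k_n,\ s_n-\delta\alpha_n)&\text{if }s_n<1+\delta,\\(k_n+1,\ 1)&\text{otherwise,}\end{cases}$$

$$s_{n+1}=\alpha_n(1+3\delta)+(1-\alpha_n)\sigma_n.$$

In the first case $s_{n+1}-s_n\ge\delta\alpha_n$. It follows that $1\le s_n\le1+3\delta$ and $\sigma_n\ge1/2$ for all $n$. Since $\sum_n\alpha_n=\infty$, the second case occurs infinitely often, so $k_n\to\infty$. Put

$$x_n=z+s_ne_{k_n},\qquad y_n=z+\sigma_ne_{k_{n+1}},\qquad v_n=z+(1+3\delta)e_{k_{n+1}}.$$

Then $x_{n+1}=\alpha_nv_n+(1-\alpha_n)y_n$. Moreover, $x_n\rightharpoonup z\ne Qu$ and $\inf_n\|x_n-z\|>0$, so no subsequence converges strongly.

Let $p\in F$. In the first case, (4.1) gives

$$\|x_n-p\|-\|y_n-p\|\ge2\kappa\delta\alpha_n,\qquad\|x_n-y_n\|\le B\delta\alpha_n.$$

In the second case, (4.1) and (4.2) give

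$$\|x_n-p\|-\|y_n-p\|\ge\kappa\delta,\qquad\|x_n-y_n\|\le4B.$$

In both cases $x_n\notin F$, $y_n\ne x_n$, and

$$\|x_n-p\|-\|y_n-p\|\ge\frac{\kappa\delta}{4B}\|x_n-y_n\|. \tag{4.4}$$

Lastly, define

$$S_nx=\begin{cases}y_n&\text{if }x=x_n,\\Qx&\text{otherwise,}\end{cases}\qquad f_n(x)=u+\frac{\langle x,j(x_n)\rangle}{\|x_n\|}(v_n-u).$$

By (4.1), $\|x_n\|\ge\|z+e_{k_n}\|$, so (4.3) shows that $f_n$ is a $\theta$-contraction. We have $f_n(Qu)=f_n(0)=u$ and $f_n(x_n)=v_n$. Thus $\{x_n\}$ satisfies (1.1).

Each $S_n$ is quasinonexpansive, with $\mathrm F(S_n)=F$. By (2.1) and (2.2),

$$\|Qx-p\|\le\left\|\frac{x+Qx}2-p\right\|\le\|x-p\|\qquad(x\in E,\ p\in F).$$

Together with (U), this shows that the constant sequence $Q,Q,\dots$ is strongly quasinonexpansive type. In view of (4.4), so is $\{S_n\}$.

Suppose that $S_nz_n-z_n\to0$ and $z_{n_i}\rightharpoonup y$. If $z_{n_i}=x_{n_i}$ for infinitely many $i$, then $y=z$. Otherwise $z_{n_i}-Qz_{n_i}\to0$, and $y\in F$ because $F$ is compact. Hence $\hat{\mathrm F}(\{S_n\})=F$. ∎

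**Remark 4.2.** Among the spaces $\ell^p$ and $L^p[0,1]$ with $1<p<\infty$, Aoyama's theorem thus extends unchanged exactly to all $\ell^p$ and to $L^2$.

The compactness assumption on $\{f_n(z)\}$ cannot be deleted from the last assertion of Theorem 3.1. Indeed, $\mathbb R\oplus_2\ell^4$ is uniformly convex and uniformly smooth, and has the nonstrict Opial property. It fails (M): for the unit vectors $e_k$ of $\ell^4$, the norms of $(1,e_k)$ and $(0,e_1+e_k)$ tend to $2^{1/2}$ and $2^{1/4}$, respectively. In this space the example above satisfies (A), by Lemma 2.3.

Theorem 3.1 also bears on the question, studied in [7], of when an existence set of best coapproximation is a nonexpansive retract.

**Corollary 4.3.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $F\subset C$ be nonempty. Suppose that for each $x\in C$ there is $Rx\in F$ with $\|Rx-p\|\le\|x-p\|$ for all $p\in F$. Then $F$ is a sunny nonexpansive retract of $C$.*

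*Proof.* The mapping $R$ is quasinonexpansive and $\mathrm F(R)=F$. A bounded sequence in $F$ has an asymptotic center $y\in C$, and $Ry\in F$ is then also an asymptotic center. So the constant sequence $R,R,\dots$ satisfies (A), and Theorem 3.1 applies. ∎

## 5. Strong convergence theorem for a generalized nonexpansive mapping

In this section we consider a mapping $T\colon C\to C$ such that

$$\limsup_k\|z_k-Ty\|\le\limsup_k\|z_k-y\|\qquad(y\in C) \tag{5.1}$$

for every bounded sequence $\{z_k\}$ in $C$ with $z_k-Tz_k\to0$. This requirement comes from condition (L) of Llorens-Fuster and Moreno-Gálvez [17]. It holds whenever, for some $\mu\ge1$,

$$\|x-Ty\|\le\mu\|x-Tx\|+\|x-y\|\qquad(x,y\in C),$$

which is condition (E) of [10]. In particular, it holds for nonexpansive mappings and for the possibly discontinuous mappings satisfying Suzuki's condition (C) [23].

**Lemma 5.1.** *Let $E$ be uniformly convex, and let $T$ satisfy (5.1) with $\mathrm F(T)\ne\emptyset$. Put $S_n=\beta_nI+(1-\beta_n)T$, where $I$ is the identity and $\{\beta_n\}$ lies in a compact subset of $(0,1)$. Then $\mathrm F(S_n)=\mathrm F(T)$ for all $n$, and $\{S_n\}$ satisfies (A).*

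*Proof.* Applying (5.1) to a constant sequence in $\mathrm F(T)$ shows that $T$ is quasinonexpansive. Hence so is $S_n$, and clearly $\mathrm F(S_n)=\mathrm F(T)$.

Suppose that a bounded sequence $\{z_k\}$ satisfies (2.3). By (U), $z_k-Tz_k\to0$. Let $z$ be the unique asymptotic center of $\{z_k\}$. By (5.1), $Tz$ is also an asymptotic center, so $Tz=z$. Since $S_{n_k}z_k-z_k\to0$, the point $z$ is an asymptotic center of $\{S_{n_k}z_k\}$ as well. ∎

Combining Lemma 5.1 with Theorem 3.1 gives our last result.

**Theorem 5.2.** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $C$, $T$ and $\{\beta_n\}$ be as in Lemma 5.1. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $\mathrm F(T)$.*

*Suppose that (1.2) holds, $\theta\in[0,1)$, each $f_n\colon C\to C$ is a $\theta$-contraction with respect to $\mathrm F(T)$, and $\{f_n(z)\}$ is relatively compact for every $z\in\mathrm F(T)$. Let $x_1\in C$ and*

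$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)Tx_n\bigr).$$

*Then assertions (1)–(3) of Theorem 3.1 hold with $F=\mathrm F(T)$. In particular, $x_n\to Qu$ whenever $f_n(Qu)\to u\in C$.*

**Remark 5.3.** Theorem 5.2 applies in every $L^p$ with $1<p<\infty$. It requires no Opial property, no weak continuity of the duality mapping, and no continuity of $T$. Its assumptions on $\{f_n\}$, including the existence of $u$, hold when $f_n=f$ is a single contraction: take $u=f(w)$, where $w$ is the fixed point of $Q\circ f$.
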